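# Monomial supports of convex polynomials and Guignard's constraint qualification for stably convex systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which finite sets of monomials are the supports of convex polynomials, in every degree and every number of variables. The criterion involves only pairs of variables, can be tested by linear programming, and comes with explicit coefficients. A parallel criterion describes the supports of sos-convex polynomials. We then ask when Guignard's constraint qualification implies a global error bound, and isolate a further linear programming condition (H) on the support.

1. If a convex polynomial violates (H), its epigraph inequality and a suitable affine inequality form a Slater system with no global error bound.
2. Call a polynomial stably convex if it remains convex under small changes of its nonzero coefficients. Almost every convex polynomial with a given support has this property. For finite systems built from affine functions and stably convex polynomials satisfying (H), Guignard's condition at one feasible point is equivalent to a global error bound.
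3. Without stable convexity, (H) is not sufficient. Deciding the global error bound is then co-NP-hard, even for Slater systems of two convex polynomial inequalities of degree at most 12.

**Keywords.** Convex polynomial, Newton polytope, Guignard's condition, global error bound, SCHIP property.

**MSC.** 90C25, 90C23, 90C31, 52B20

## 1 Introduction

Consider a system of differentiable convex inequalities on a Banach space $X$,
$$g_i(x)\le 0,\qquad i=1,\dots,m, \tag{1}$$
with nonempty solution set $S$. Put $g=\max_i g_i$ and $g_+=\max(g,0)$. Lagrange multiplier rules over $S$ rest on the normal cone formula
$$N(S,\bar x)=\Big\{\sum_{i:\,g_i(\bar x)=0}\lambda_i\nabla g_i(\bar x):\ \lambda_i\ge0\Big\}. \tag{2}$$
Following Barbara and Jourani [5], we call (2) *Guignard's constraint qualification* at $\bar x$. For such data it is equivalent to Abadie's condition. Extending a theorem of W. Li [13], they show [5, Theorem 4.1] that (2) holds throughout $S$ exactly when $d(x,S)\le c(1+\|x\|)g_+(x)$ for some $c$ and all $x$. One would like to remove the factor $1+\|x\|$ and obtain the *global error bound*
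$$d(x,S)\le c\,g_+(x)\qquad\forall x\in X. \tag{3}$$

In $\mathbb R^n$, the bound (3) holds for affine systems [10], for convex quadratic systems satisfying (2) on $S$ [14, 13], and for one convex polynomial inequality with a Slater point [12]. It can fail for two polynomial inequalities.

**Example 1.1 (Shironin; see [7, Example 2.12])** The polynomial
$$p=x_1^{16}+x_2^8+x_3^6+x_1x_2^3x_3^3+x_1^2x_2^4x_3^2+x_2^2x_3^4+x_1^4x_3^4+x_1^4x_2^6+x_1^2x_2^6+x_1^2+x_2^2+x_3^2$$
is convex, and the Slater system $p(x)-t\le0$, $x_1\le0$ has no global error bound.

This example leads to the following question.

> Which monomials can occur together in a convex polynomial, and which of them destroy the global error bound?

Affine terms do not affect convexity. We therefore define the *support* of $p=\sum p_\alpha x^\alpha$ as the set of exponents $\alpha\in\mathbb N^n$ of degree $|\alpha|\ge2$ with $p_\alpha\ne0$. Let $A$ be a nonempty finite set of exponents of degree at least two, and let $e_1,\dots,e_n$ be the canonical basis. Write
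$$\sigma(\alpha)=\{i:\alpha_i>0\},\qquad E=A\cap(2\mathbb N)^n,\qquad E_i=\{\beta\in E:\beta_i>0\},\qquad K_i=\operatorname{co}E_i .$$

**Definition 1.1 (Admissible set)** *The set $A$ is admissible if:*

- **(A1)** *$2\alpha\in K_i+K_j$ whenever $\alpha\in A$ and $\alpha\ge e_i+e_j$, the case $i=j$ included;*
- **(A2)** *for $i\ne j$, no point of $E_i\cap E_j$ is a vertex of $\operatorname{co}(E_i\cup E_j)$.*

**Definition 1.2 (Stable convexity)** *A polynomial $p$ with support $A$ is stably convex if $p+\sum_{\alpha\in A}q_\alpha x^\alpha$ is convex for all sufficiently small coefficients $q_\alpha$.*

**Definition 1.3 (Condition (H))** *For $J\subset\{1,\dots,n\}$ let*
$$Q_J=\operatorname{co}\big(\{0\}\cup\{\beta-e_i:\ \beta\in E,\ i\in\sigma(\beta)\subset J\}\big)-\mathbb R^n_+ .$$
*The set $A$ satisfies* **(H)** *if $\alpha-\alpha_je_j\in Q_{\sigma(\alpha)\setminus\{j\}}$ for all $\alpha\in A$ and $j\in\sigma(\alpha)$.*

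In words, after one variable is erased from a monomial, the rest must be dominated at infinity by derivatives of even monomials in the remaining variables.

Our first result is that the supports of convex polynomials are exactly the admissible sets (Theorem 3.1). Its proof shows that almost every convex polynomial with a given support is stably convex and has a Hessian comparable to an explicit diagonal matrix. This yields a dichotomy for each admissible set $A$.

1. If (H) holds, any stably convex polynomials with support $A$ can be combined, with each other and with affine functions, into systems for which (2) at one point is equivalent to (3) (Theorem 4.1).
2. If (H) fails, every convex polynomial with support $A$ gives a counterexample like Example 1.1 (Theorem 5.1).

The stability hypothesis in the first item cannot be dropped (Theorem 7.1).

For nonnegative polynomials, the restriction on the support is the evenness of the vertices of the Newton polytope [16]. For sums of squares, Reznick's mediated sets enter [17]. For convex functions, Schulz [18] described the principal part at a point of finite type. Iliman and de Wolff [11] studied convexity on supports forming a circuit, and left the homogeneous case incomplete. Ahmadi and Hall [1] treated dense supports in their work on differences of convex polynomials. We know of no earlier characterization of arbitrary convex supports. Ours can be checked in polynomial time, although deciding convexity is NP-hard already for quartics [2].

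On the side of error bounds, Ngai [15] proves (3) for convex polynomial systems under Abadie's condition and an asymptotic qualification condition on the system. Dinh, Hà and Phạm [8] obtain global Hölder bounds for systems that are convenient and Newton nondegenerate at infinity. Our hypotheses concern each polynomial separately and leave the affine parts arbitrary.

Section 2 collects three lemmas. Supports are characterized in Section 3. Sections 4 and 5 prove the two sides of the dichotomy, and Section 6 treats special cases. Section 7 contains the counterexamples and the hardness result. Section 8 gives an application to intersections of convex sets.

## 2 Preliminaries

On $\mathbb R^n$, $\|\cdot\|$ is the Euclidean norm and $\Pi_V$ is the orthogonal projection onto a subspace $V$. The vector $x_J$ is obtained from $x$ by setting the coordinates outside $J$ to zero. We write $|x|^\alpha=\prod_i|x_i|^{\alpha_i}$. If $F\subset(2\mathbb N)^n$ is finite and no coordinate of $x$ vanishes, then
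$$|x|^\alpha\le\max_{\beta\in F}x^\beta\qquad\forall\alpha\in\operatorname{co}F. \tag{4}$$
The Newton polytope $\mathcal N(f)$ is the convex hull of all exponents of $f$, with $\mathcal N(0)=\emptyset$. It satisfies $\mathcal N(fh)=\mathcal N(f)+\mathcal N(h)$.

**Lemma 2.1 ([16])** *If $0\le f\le h$ on $\mathbb R^n$, then $\mathcal N(f)\subset\mathcal N(h)$. Moreover, every vertex of $\mathcal N(f)$ is even and has a positive coefficient in $f$.*

**Proof.** Take $w$ exposing a vertex of $\mathcal N(f)$. Substitute $x_k=\pm T^{w_k}$ with all choices of signs, and compare leading terms as $T\to\infty$. □

**Lemma 2.2** *Let $p$ be a convex polynomial without affine terms in which every variable occurs. Then the degree $d_i$ of $t\mapsto p(te_i)$ is even and at least $2$. Every exponent $\alpha$ of $p$ satisfies $\sum_i\alpha_i/d_i\le1$.*

**Proof.** Convexity gives $0\le p(x)\le\frac1n\sum_ip(nx_ie_i)$. By Lemma 2.1, every exponent of $p$ is a convex combination of the exponents of its pure powers. The degrees $d_i$ are even because $p\ge0$. □

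**Lemma 2.3** *Let $p$ be a convex polynomial and $\ell$ an affine function with gradient $a\ne0$. Let $\rho\ge\delta>0$ and $\eta,\kappa>0$. Suppose that, for large $T$, there are points $x_T$ with $\ell(x_T)=0$ and*
$$\nabla p(x_T)=-T^\rho a+O(T^{\rho-\delta}),\qquad p(x_T+\eta a)\le p(x_T)-\kappa T^\rho .$$
*Then, for the Slater system*
$$p(x)-t\le0,\qquad\ell(x)\le0, \tag{5}$$
*the points $(x_T+\eta a,\,p(x_T+\eta a))$ have residual $g_+=\eta\|a\|^2$, while their distance to $S$ tends to infinity.*

**Proof.** Let $\Delta$ be that distance, attained at $(x',t')\in S$. Since $\langle a,x'-x_T\rangle=\ell(x')\le0$, convexity gives
$$p(x_T)-\kappa T^\rho+\Delta\ \ge\ t'\ \ge\ p(x')\ \ge\ p(x_T)-CT^{\rho-\delta}(\Delta+\eta\|a\|).$$
Hence $\Delta\ge cT^\delta$ for some $c>0$ and all large $T$. □

## 3 Characterizations of the supports of convex polynomials

Let $\mathbb R^A$ be the span of the monomials with exponents in $A$, and let $\mathcal C(A)$ be its cone of convex elements. For $q\in\mathbb R^A$ and $R\ge1$ put
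$$[q]=\sum_{\alpha\in A}|q_\alpha|\,\|\alpha\|^2,\qquad D_i(x)=\sum_{\beta\in E_i}x^{\beta-2e_i},\qquad P_R(x)=\sum_{\beta\in E}R^{\|\beta\|^2}x^\beta .$$
Taking coefficients from a strictly convex function of the exponent is a familiar device of patchworking and tropical geometry.

**Theorem 3.1** *The following assertions are equivalent:*

i) *$A$ is the support of a convex polynomial.*

ii) *$A$ is admissible.*

iii) *$P_R+q$ is convex whenever $q\in\mathbb R^A$, $R\ge1$, $R^2\ge\sum_{\beta\in E}\|\beta\|^2$ and $R^4\ge[q]$.*

iv) *$\mathcal C(A)$ has nonempty interior in $\mathbb R^A$.*

**Proof.** If iii) holds, $P_R$ is an interior point of $\mathcal C(A)$ for large $R$, which gives iv). A nonempty open subset of $\mathbb R^A$ contains a polynomial with no zero coefficient, so iv) implies i).

*i) ⟹ ii).* Let $p$ be convex with support $A$, and set $h_{ij}=x_ix_j\,\partial_i\partial_jp$. The exponents of $h_{ij}$ are the $\alpha\in A$ with $\alpha\ge e_i+e_j$. Since $h_{ii}\ge0$, Lemma 2.1 gives $\mathcal N(h_{ii})=K_i$. Since $h_{ij}^2\le h_{ii}h_{jj}$, it also gives $2\mathcal N(h_{ij})\subset K_i+K_j$. This is (A1).

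To prove (A2), average $p$ over all sign changes of the variables. The result is convex and has support $E$, so we may assume $A=E$. Suppose that $\beta\in E_i\cap E_j$ is a vertex of $\operatorname{co}(E_i\cup E_j)$, exposed by $w$. At $x_k=T^{w_k}$ we have
$$T^{-\langle w,\beta\rangle}\begin{pmatrix}h_{ii}&h_{ij}\\h_{ij}&h_{jj}\end{pmatrix}\longrightarrow p_\beta\begin{pmatrix}\beta_i(\beta_i-1)&\beta_i\beta_j\\\beta_i\beta_j&\beta_j(\beta_j-1)\end{pmatrix}. \tag{6}$$
The matrices on the left are positive semidefinite. The limit has determinant $p_\beta^2\beta_i\beta_j(1-\beta_i-\beta_j)<0$, a contradiction.

*ii) ⟹ iii).* By continuity, it suffices to estimate Hessians at points with no zero coordinate.

**Step 1.** By (A1) and (4), $|x^{\alpha-e_i-e_j}|\le\sqrt{D_iD_j}$ whenever $\alpha\in A$ and $\alpha\ge e_i+e_j$. The Hessian form of $x^\alpha$ is therefore bounded in absolute value by $(\sum_i\alpha_i\sqrt{D_i}\,|\xi_i|)^2$. The Cauchy–Schwarz inequality gives
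$$|\langle\nabla^2q(x)\xi,\xi\rangle|\le[q]\sum_iD_i(x)\xi_i^2 . \tag{7}$$

**Step 2.** Put $m_\beta=R^{\|\beta\|^2}x^\beta$, $M_i=\sum_{\beta\in E_i}m_\beta$ and $\eta_i=\xi_i/x_i$. Let $i\ne j$ and $\beta\in E_i\cap E_j$. By (A2), $\beta$ is a convex combination $\sum\theta_\gamma\gamma$ of points $\gamma\in(E_i\cup E_j)\setminus\{\beta\}$. Distinct even points are at distance at least $2$, so
$$\sum\theta_\gamma\|\gamma\|^2-\|\beta\|^2=\sum\theta_\gamma\|\gamma-\beta\|^2\ge4 .$$
Hence $m_\beta\le R^{-4}\prod m_\gamma^{\theta_\gamma}\le R^{-4}\max(M_i,M_j)$. We also have $m_\beta\le\min(M_i,M_j)$. Multiplying these bounds gives
$$m_\beta\le R^{-2}\sqrt{M_iM_j}.$$
Since $\beta_i(\beta_i-1)\ge2$ for $\beta\in E_i$, it follows that
$$\langle\nabla^2P_R\,\xi,\xi\rangle\ge2\sum_iM_i\eta_i^2-R^{-2}\sum_{\beta\in E}\Big(\sum_i\beta_i\sqrt{M_i}\,|\eta_i|\Big)^2\ge\sum_iM_i\eta_i^2\ge R^4\sum_iD_i\xi_i^2 . \tag{8}$$
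The second inequality uses $R^2\ge\sum_E\|\beta\|^2$, and the third uses $\|\beta\|^2\ge4$. Together, (7) and (8) give iii). □

**Corollary 3.1** *A polynomial $p$ with support $A$ is stably convex if and only if, for some $c>0$,*
$$\langle\nabla^2p(x)\xi,\xi\rangle\ge c\sum_iD_i(x)\xi_i^2\qquad\forall x,\xi\in\mathbb R^n. \tag{9}$$
*Among the convex polynomials with a given admissible support, the stably convex ones form an open dense subset whose complement is Lebesgue null.*

**Proof.** Either property makes $p$ convex, so $A$ is admissible. If $p$ is stably convex, then $p-\varepsilon P_R$ is convex for small $\varepsilon>0$, and (8) gives (9). The converse follows from (7). Finally, a convex set with nonempty interior lies in the closure of that interior and has a null boundary. □

**Corollary 3.2**

1. *Given a finite set $B$ of exponents of degree at least two, one can compute in polynomial time which of them occur in some convex polynomial with support contained in $B$.*
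2. *Let $A$ be admissible. A choice of signs for the coefficients is realized by a convex polynomial with support $A$ if and only if it is positive at every vertex of every $K_i$.*

**Proof.** 1. Repeatedly delete an exponent that violates (A1) or (A2) in the current set. Each test is a linear program. The conditions on a fixed exponent become weaker when the set grows, so no element of an admissible subset of $B$ is ever deleted. The final set is empty or admissible.

2. Necessity follows from Lemma 2.1 applied to $h_{ii}$. Conversely, let $F$ be the set of those vertices. It has the same polytopes $K_i$ as $A$ and is admissible. By (4), its functions $D_i$ are comparable to those of $A$. Form $P_R$ from $F$. By (7) and (8), we may add small terms of arbitrary signs with exponents in $A\setminus F$. □

A polynomial is *sos-convex* if its Hessian form is a sum of squares of polynomials in $(x,\xi)$ [9]. For this class, convex hulls must be replaced by mediated sets [17]. A finite set $G$ with $F\subset G\subset(2\mathbb N)^n$ is *$F$-mediated* if each point of $G\setminus F$ is the midpoint of two distinct points of $G$. Such sets lie in $\operatorname{co}F$ and are closed under unions. Hence there is a largest one, denoted by $F^*$.

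**Theorem 3.2** *The set $A$ is the support of an sos-convex polynomial if and only if:*

- **(S1)** *$2\alpha\in E_i^*+E_j^*$ whenever $\alpha\in A$ and $\alpha\ge e_i+e_j$;*
- **(S2)** *for $i\ne j$, each point of $E_i\cap E_j$ is the midpoint of two distinct points of $E_i^*\cup E_j^*$.*

**Proof.** Let $p$ be sos-convex with support $A$. The polynomials being squared are linear in $\xi$. Substituting $\xi_i=x_i\eta_i$ and comparing coefficients, we obtain vectors $c_{i,\gamma}$, finitely many of them nonzero, such that
$$\alpha_i(\alpha_j-\delta_{ij})\,p_\alpha=\sum_{\gamma+\gamma'=\alpha}\langle c_{i,\gamma},c_{j,\gamma'}\rangle\qquad\forall\alpha,i,j.$$
Let $G_i=\{2\gamma:c_{i,\gamma}\ne0\}$. If $\beta\in G_i$ is not a midpoint of distinct points of $G_i$, then $\beta_i(\beta_i-1)p_\beta=\|c_{i,\beta/2}\|^2>0$, so $\beta\in E_i$. Thus $G_i\subset E_i^*$, and (S1) follows. If (S2) failed at $\beta$, the limit matrix in (6) would be the Gram matrix of $c_{i,\beta/2}$ and $c_{j,\beta/2}$, which is impossible.

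Conversely, write $f\preceq h$ when $h-f$ is a sum of squares. Put
$$s_{i,\gamma}=R^{\|\gamma\|^2/2}x^{\gamma/2-e_i}\xi_i\quad(\gamma\in E_i^*),\qquad\Sigma=\sum_i\sum_{\gamma\in E_i^*}s_{i,\gamma}^2 .$$
If $2\alpha=\gamma+\gamma'$ with $\gamma\in E_i^*$ and $\gamma'\in E_j^*$, then
$$\pm R^{\|\alpha\|^2+\|\gamma-\alpha\|^2}x^{\alpha-e_i-e_j}\xi_i\xi_j=\pm s_{i,\gamma}s_{j,\gamma'}\preceq\Sigma. \tag{10}$$
In particular, $s_{i,\beta}^2\preceq R^{-4}\Sigma$ if $\beta\in E_i^*$ is a midpoint of distinct points of $E_i^*$. This covers every $\beta\in E_i^*\setminus E_i$.

Next let $\beta\in E_i\cap E_j$ with $i\neq j$. We claim that $\pm s_{i,\beta}s_{j,\beta}\preceq R^{-2}\Sigma$. If one of the two points given by (S2) lies in $E_i^*$ and the other in $E_j^*$, this follows from (10). If both lie in, say, $E_i^*$, use
$$\pm2s_{i,\beta}s_{j,\beta}\preceq R^2s_{i,\beta}^2+R^{-2}s_{j,\beta}^2\preceq2R^{-2}\Sigma .$$
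Finally, (S1) and (10) give $\pm x^{\alpha-e_i-e_j}\xi_i\xi_j\preceq R^{-2}\Sigma$ for $\alpha\in A$ with $\alpha\ge e_i+e_j$.

The Hessian form of $P_R+\sum_{\alpha\in A\setminus E}x^\alpha$ is therefore $\succeq(2-CR^{-2})\Sigma$, with $C$ independent of $R$. It remains to take $R$ large. □

## 4 Error bound characterization of Guignard's constraint qualification for stably convex systems

A function $f$ on $X$ is *of Hoffman type* if it is a finite sum
$$f(x)=\ell(x)+\sum_sp_s(B_sx+b_s). \tag{11}$$
Here $\ell$ is continuous and affine, $B_s:X\to\mathbb R^{n_s}$ is continuous and linear, and each $p_s$ is a stably convex polynomial whose support satisfies (H). The sum over $s$ may be empty. No restriction is placed on the degrees or on the maps $B_s$.

**Theorem 4.1** *Suppose that $g_1,\dots,g_m$ are of Hoffman type and $S\ne\emptyset$. Then the following assertions are equivalent:*

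i) *Guignard's constraint qualification holds at some point of $S$.*

ii) *It holds at every point of $S$.*

iii) *The system (1) has a global error bound.*

*Moreover, let $M$ be the affine hull of $S$ and $S_i=\{g_i\le0\}$. Whether or not i)–iii) hold, there is $c>0$ such that*
$$d(x,S)\le c\Big(d(x,M)+\max_i\min\{(g_i)_+(x),\,d(x,S_i)\}\Big)\qquad\forall x\in X. \tag{12}$$

**Proof.** The implication iii) ⟹ ii) is standard: (3) gives $\partial d(\cdot,S)(\bar x)\subset c\,\partial g_+(\bar x)$ for $\bar x\in S$. Clearly ii) implies i). We prove (12) and i) ⟹ iii) in four steps.

**Step 1.** We first turn (H) into an estimate. For $J\subset\{1,\dots,n\}$ put
$$\Gamma_J(x)=\max\big(\{1\}\cup\{|x^{\beta-e_i}|:\ \beta\in E,\ i\in\sigma(\beta)\subset J\}\big).$$

**Lemma 4.1** *Let $A$ be admissible and satisfy (H), and let $L\ge1$. Suppose that $|x_i|\ge1$ for $i\in J$ and $|x_i|\le L$ for $i\notin J$. Then $|x^{\alpha-e_j}|\le L^{|\alpha|}\Gamma_J(x)$ for all $\alpha\in A$ and $j\in\sigma(\alpha)$.*

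**Proof.** Put $y_i=|x_i|$ for $i\in J$ and $y_i=1$ otherwise. It suffices to show $y^{\alpha-e_j}\le\Gamma_J(y)$. We use induction on the size of $\sigma(\alpha)$.

Suppose that $\alpha_j\ge2$ and $\sigma(\alpha)\subset J$. By (A1), $\alpha$ is a convex combination of points $\beta\in E_j$ with $\sigma(\beta)\subset\sigma(\alpha)$. The estimate follows from (4).

Otherwise, take $l=j$ if $\alpha_j=1$, and take $l\in\sigma(\alpha)\setminus J$ if $\alpha_j\ge2$. All coordinates of $y$ are at least $1$, so (H) gives
$$y^{\alpha-e_j}\le y^{\alpha-\alpha_le_l}\le\Gamma_{\sigma(\alpha)\setminus\{l\}}(y).$$
Each term of the last maximum is either $1$ or covered by the induction hypothesis. □

**Step 2.** The next lemma locates the limiting directions of large gradients.

**Lemma 4.2** *Let $p$ be a stably convex polynomial without affine terms, in which every variable occurs and whose support satisfies (H). If $\|x^{(k)}\|\to\infty$, then along a subsequence*
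$$\|\nabla p(x^{(k)})\|\to\infty,\qquad\frac{\nabla p(x^{(k)})}{\|\nabla p(x^{(k)})\|}\to\nu,\qquad\langle\nu,x^{(k)}\rangle\to+\infty .$$

**Proof.** We omit the index $k$ and extract subsequences freely. Let $J\ne\emptyset$ index the coordinates whose absolute values tend to infinity, the others being bounded. We may assume that all ratios $x_i/x_j$ with $j\in J$ converge in $[-\infty,\infty]$.

Put $\Gamma=\Gamma_J(x)$. It tends to infinity by Lemma 2.2. By Lemma 4.1, we may assume that every ratio $x^{\alpha-e_i}/\Gamma$, with $\alpha\in A$ and $i\in\sigma(\alpha)$, has a finite limit. Thus $\nabla p(x)/\Gamma$ converges to a vector $a$.

By the definition of $\Gamma$, there are pairs $(\beta,j)$ with $\beta\in E$, $j\in\sigma(\beta)\subset J$ and $x^{\beta-e_j}/\Gamma\not\to0$. Choose one for which $r=|x_j|$ has the largest order of growth. Put
$$U=\{i:|x_i|/r\to\infty\},\qquad W=\{i:0<\lim|x_i|/r<\infty\}.$$
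This choice ensures $\Gamma_U(x)=o(\Gamma)$. For $\alpha\in A$ and $i\in\sigma(\alpha)$, we have $x^{\alpha-e_i}=o(\Gamma)$ in each of two cases:

- (a) $\sigma(\alpha-e_i)\subset U$. Apply Lemma 4.1 to the point $x_U$ and the set $U$.
- (b) $i\in J$ and $x_l/x_i\to0$ for some $l\in\sigma(\alpha)$. Use $x^{\alpha-e_i}=x^{\alpha-e_l}x_l/x_i$ and Lemma 4.1.

For $i\in U$, every monomial of $\partial_ip$ falls under (a) or (b). Hence $a_U=0$.

By (a), $\nabla p(x_U)=o(\Gamma)$. By (b), $\partial_ip(x)=\partial_ip(x_U+x_W)+o(\Gamma)$ for $i\in W$. Case (b) also forces $\sigma(\beta)\subset U\cup W$. Using (9), we obtain
$$\begin{aligned}\langle\nabla p(x),x_W\rangle&=\int_0^1\langle\nabla^2p(x_U+tx_W)x_W,x_W\rangle\,dt+o(r\Gamma)\\&\ge c\,x^\beta\int_0^1t^{|\beta|}\,dt+o(r\Gamma)\ \ge\ c'r\Gamma\end{aligned}$$
for some $c'>0$. Thus $\langle a,\lim x_W/r\rangle>0$. Since $a_U=0$, it follows that $\langle a,x\rangle=\langle a,x_W\rangle+o(r)\to+\infty$. In particular $a\ne0$, and $\nu=a/\|a\|$ has the required properties. □

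**Step 3.** We now bound the multipliers, in the spirit of asymptotic constraint qualifications [4].

All the $g_i$ are invariant under a closed subspace of finite codimension. Passing to the quotient preserves (2) and the distances in (12). After a change to an equivalent norm, we may therefore assume that $X$ is Euclidean. In (11), we move the affine terms of the $p_s$ into $\ell$ and delete the variables that do not occur.

Let $V=M-M$, take $\bar x$ in the relative interior of $S$, and put $I=\{i:g_i(\bar x)<0\}$. This is the splitting of the constraints used in [7]. For $i\notin I$, the convex function $g_i$ attains its maximum over $S$ at $\bar x$. It therefore vanishes on $S$ and, being a polynomial, on $M$. Thus $S=\{x\in M:g_i(x)\le0,\ i\in I\}$. Slater's condition in $M$ gives
$$N(S,y)=V^\perp+\operatorname{cone}\{\nabla g_i(y):i\in I(y)\},\qquad I(y)=\{i\in I:g_i(y)=0\}. \tag{13}$$

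We claim that there is $c$ such that, for all $y\in S$ and $\lambda_i\ge0$,
$$\sum_{i\in I(y)}\lambda_i\big(1+\|\nabla g_i(y)\|\big)\le c\,\Big\|\Pi_V\sum_{i\in I(y)}\lambda_i\nabla g_i(y)\Big\|. \tag{14}$$
Otherwise there are $y^{(k)}$ and $\lambda^{(k)}$ violating (14) with $c=k$. We may assume that $I(y^{(k)})$ is a fixed set $I'$.

Fix $i\in I'$, write $g_i$ in the form (11), and put
$$z_s^{(k)}=B_sy^{(k)}+b_s,\qquad\Lambda_i^{(k)}=1+\sum_s\|\nabla p_s(z_s^{(k)})\|.$$
We show that, along a subsequence,
$$\nabla g_i(y^{(k)})/\Lambda_i^{(k)}\to a_i\qquad\text{and}\qquad\langle a_i,y^{(k)}-\bar x\rangle>0\ \text{ for large }k. \tag{15}$$
We may assume that each sequence $z_s^{(k)}$ converges or tends to infinity in norm.

Suppose first that they all converge, to limits $z_s$. Then $\Lambda_i^{(k)}$ converges and $\nabla g_i(y^{(k)})$ has a limit $a$. Moreover,
$$\langle\nabla g_i(y^{(k)})-a,\,y^{(k)}-\bar x\rangle=\sum_s\langle\nabla p_s(z_s^{(k)})-\nabla p_s(z_s),\,B_s(y^{(k)}-\bar x)\rangle\to0 .$$
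Convexity gives $\langle\nabla g_i(y^{(k)}),y^{(k)}-\bar x\rangle\ge-g_i(\bar x)>0$, and (15) follows.

In the other case, apply Lemma 4.2 to each unbounded sequence $z_s^{(k)}$, obtaining vectors $\nu_s$. Then $\Lambda_i^{(k)}\to\infty$, and after extraction the limit $a_i$ is a convex combination of the vectors $B_s^*\nu_s$. Hence $\langle a_i,y^{(k)}\rangle\to+\infty$, and (15) holds again.

Extract a subsequence along which (15) holds for all $i\in I'$. Normalize so that $\sum_i\lambda_i^{(k)}\Lambda_i^{(k)}=1$. The left side of (14) is then bounded, so the norm on its right side tends to zero. In the limit, a convex combination of the $a_i$ lies in $V^\perp$. This contradicts (15), because $y^{(k)}-\bar x\in V$.

**Step 4.** Let $y$ be the projection of $x$ onto $S$. By (13),
$$x-y=u+\sum_{i\in I(y)}\lambda_i\nabla g_i(y),\qquad u\in V^\perp,\quad\lambda_i\ge0.$$
By (14), $\sum_i\lambda_i(1+\|\nabla g_i(y)\|)\le c\|x-y\|$, and hence $\|u\|\le(1+c)\|x-y\|$. We also have
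$$\langle u,x-y\rangle\le\|u\|\,d(x,M),\qquad\langle\nabla g_i(y),x-y\rangle\le\min\{g_i(x),\,\|\nabla g_i(y)\|\,d(x,S_i)\}.$$
Taking the scalar product of the decomposition with $x-y$ proves (12).

Finally, suppose that (2) holds at $x_0\in S$. Every $u\in V^\perp$ lies in $N(S,x_0)$, so it is a nonnegative combination of active gradients at $x_0$. By convexity, $\langle u,x-x_0\rangle\le c_u\,g_+(x)$ for all $x$. Applying this to an orthonormal basis of $V^\perp$ and to its negative gives $d(x,M)\le c\,g_+(x)$. With (12), this proves iii). □

## 5 Necessity of condition (H)

The obstruction in this section does not require stable convexity.

**Theorem 5.1** *Let $p$ be a convex polynomial with support $A$. Consider the assertions:*

i) *$A$ satisfies (H).*

ii) *For every nonconstant affine function $\ell$, the system (5) has a global error bound.*

iii) *For every affine subspace $L\subset\mathbb R^n$, with direction $V$, there is $c$ such that $\|\nabla p(x)\|\le c(1+\|\Pi_V\nabla p(x)\|)$ on $L$.*

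*Each of ii) and iii) implies i). If $p$ is stably convex, the three assertions are equivalent. If (H) fails, then for some $\ell$ the distance to the solution set of (5) is unbounded on $\{g\le\varepsilon\}$ for every $\varepsilon>0$.*

**Proof.** Suppose that $p$ is stably convex and i) holds. Slater's condition implies (2), so Theorem 4.1 gives ii). For iii), we may subtract the affine part of $p$. If iii) failed, there would be points $x^{(k)}\in L$ whose gradients tend to infinity in norm, with a limiting direction $\nu\in V^\perp$. Then $\langle\nu,x^{(k)}\rangle$ would be constant. This contradicts Lemma 4.2, applied to the variables that occur in $p$.

Now let $p$ be any convex polynomial for which (H) fails.

**Step 1.** There are pairs $(\alpha,J)$ with $\alpha\in A$, $\sigma(\alpha)\not\subset J$ and $\alpha_J\notin Q_J$. Choose one with $J$ of minimal size. By separation, there is $w\ge0$, vanishing outside $J$, such that
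$$\langle w,\alpha\rangle>\mu:=\max_{Q_J}\langle w,\cdot\rangle\ge0 .$$
After a small perturbation, the numbers $w_i$, $i\in J$, are positive and linearly independent over $\mathbb Q$. Put
$$\rho=\max\{\langle w,\gamma\rangle:\ \gamma\in A,\ \sigma(\gamma)\not\subset J\}>\mu .$$
We claim that
$$\langle w,\gamma-e_i\rangle<\rho\qquad\text{for all }\gamma\in A\text{ and }i\in\sigma(\gamma)\cap J. \tag{16}$$
If $\sigma(\gamma)\not\subset J$, this follows from $w_i>0$. If $\sigma(\gamma)\subset J$, it suffices to show $\gamma-e_i\in Q_J$. For $\gamma_i\ge2$ this follows from (A1). For $\gamma_i=1$, the minimality of $J$ gives $\gamma-e_i\in Q_{J\setminus\{i\}}\subset Q_J$.

**Step 2.** Let $\phi(x)=\sum p_\gamma x^{\gamma-\gamma_J}$, where the sum runs over the exponents attaining the maximum that defines $\rho$. By rational independence, these exponents have the same $\gamma_J$. No cancellation occurs, so $\phi$ is a nonconstant polynomial in the variables outside $J$.

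Put $y_T=\sum_{i\in J}T^{w_i}e_i$. By (16), there is $\delta\in(0,\rho]$ such that, for each fixed $b$ with $b_J=0$,
$$p(y_T+b)=p(y_T)+T^\rho\phi(b)+O(T^{\rho-\delta}),\qquad\nabla p(y_T+b)=T^\rho\nabla\phi(b)+O(T^{\rho-\delta}).$$
Choose such a $b$ with $a:=-\nabla\phi(b)\ne0$. Set $x_T=y_T+b$ and $\ell(x)=\langle a,x-b\rangle$. The points $x_T$ show that iii) fails on $L=\{\ell=0\}$.

For every small $\eta>0$ we have $\phi(b+\eta a)<\phi(b)$. Lemma 2.3 therefore gives the last assertion of the theorem, and ii) fails. □

## 6 Error bounds for stably convex systems: special cases

Each requirement in (H) is a linear feasibility problem, so (H) can be tested in polynomial time. Often the pure powers suffice. With the degrees $d_i$ of Lemma 2.2, for any exponent $\alpha'$ we have
$$\sum_i\frac{\alpha'_i}{d_i-1}\le1\quad\Longrightarrow\quad\alpha'\in Q_{\sigma(\alpha')}. \tag{17}$$

**Proposition 6.1** *Let $p$ be as in Lemma 2.2. Its support satisfies (H) in each of the following cases:*

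1. *Every monomial of $p$ involves at most two variables.*
2. *All the degrees $d_i$ are equal, as happens when $p$ is homogeneous.*

**Proof.** By Lemma 2.2, an exponent $\alpha'$ obtained by erasing a variable satisfies $\sum_i\alpha'_i/d_i<1$. In both cases the denominators of the nonzero terms are equal. Since the $\alpha_i'$ are integers, (17) applies. □

Theorem 4.1 thus covers stably convex polynomials of both kinds, in all degrees. Taking $p_s(t)=t^2$ recovers the convex quadratic case of [14, 13].

**Corollary 6.1** *Let (1) be a consistent system of Hoffman type on $\mathbb R^N$, of degree at most $D\ge1$, and put $\tau=D^{-\min(m,N)}$. Without any constraint qualification, there is $c$ such that $d(x,S)\le c\,(g_+(x)+g_+(x)^\tau)$ for all $x$.*

**Proof.** Yi, Li and Pong [19] prove that a consistent system of $m$ convex polynomials of degree at most $D$ on $\mathbb R^N$ satisfies $d(x,S)\le c\,g_+(x)^\tau$ near each feasible point.

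Use $\bar x$, $I$ and $V$ from Section 4, and put $f=\max(0,\max_{i\notin I}g_i)$. Near $\bar x$ we have $g_+=f$. Hence $\|u\|\le c\,f(\bar x+u)^\tau$ for $u$ in a small closed ball of $V^\perp$. By convexity along rays, $\|u\|\le c'f(\bar x+u)$ on the rest of $V^\perp$. The convex function $f$ vanishes on $M$, so it is invariant under $V$. Thus $d(x,M)\le c''(f(x)+f(x)^\tau)$ everywhere, and (12) concludes the proof. □

## 7 Counterexamples

We identify monomials with their exponents.

**Example 7.1 (Shironin's support violates (H))** In Example 1.1, erase $x_1$ from $x_1x_2^3x_3^3$. Give $x_2$ weight $5$ and $x_3$ weight $7$. The remaining monomial has weight $36$, whereas every generator of $Q_{\{2,3\}}$ has weight at most $35$. By Theorem 5.1, every convex polynomial with this support yields a Slater system with no global error bound.

Convexity and sos-convexity are known to differ [3]. The next example, based on Motzkin's triangle, separates them at the level of supports.

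**Example 7.2 (An admissible set that supports no sos-convex polynomial)** In the variables $(x,y,z)$, let $A$ consist of
$$x^2,\qquad x^2y^4z^2,\qquad x^2y^2z^4,\qquad x^2yz,$$
and all nonconstant even monomials of degree at most $10$ whose exponent in $x$ is not $2$.

For a monomial of the last group, (A2) follows by moving the total exponent of two of its variables onto either one of them. The second and third monomials are midpoints of those obtained by replacing $x^2$ by $1$ and by $x^4$. Condition (A1) is automatic for even exponents. For $x^2yz$ it follows from
$$(2,1,1)=\tfrac23(2,0,0)+\tfrac16(2,4,2)+\tfrac16(2,2,4),$$
$$(4,2,2)=(4,0,0)+(0,2,2)=(4,2,0)+(0,0,2).$$
Thus $A$ is admissible.

The face of $K_1$ with first coordinate $2$ is the triangle with vertices $(2,0,0)$, $(2,4,2)$ and $(2,2,4)$. Its only other even point, $(2,2,2)$, is not a midpoint of two vertices. Hence $E_1^*$ meets this face only in its vertices, and $(4,2,2)\notin E_1^*+E_1^*$. So (S1) fails.

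We now show that stable convexity cannot be omitted from Theorems 4.1 and 5.1. In the variables $x,y,v,u_1,\dots,u_N$, let $E^0$ consist of the following monomials, for all $i$ and all $j\ne i$:
$$\begin{gathered}x^{12},\quad y^{12},\quad v^6,\quad u_i^6;\\x^4y^8,\quad x^6y^6,\quad x^4u_1^4,\quad y^4v^4,\quad u_1^2v^4,\quad u_1^4v^2,\quad y^8u_i^2,\quad u_i^2u_j^4;\\x^2y^6v^2,\quad x^2y^2u_1^2v^2 .\end{gathered}$$
Let $h(u)$ be a nonnegative quartic form with $h(e_1)>0$, all of whose nonzero zeros satisfy $u_1\ne0$. Put
$$q=y^4h(u)-xy^3u_1v^3,\qquad p_h=q+\sum_{\beta\in E^0}R^{\|\beta\|^2}(x,y,v,u)^\beta ,$$
where $R$ is the least integer not smaller than $1+[q]+\sum_{\beta\in E^0}\|\beta\|^2$.

**Theorem 7.1** *The polynomial $p_h$ is convex, has degree $12$, and its support satisfies (H). The Slater system*
$$p_h(x,y,v,u)-t\le0,\qquad x\le0 \tag{18}$$
*has a global error bound if and only if $h$ is positive definite. Consequently, deciding the global error bound is co-NP-hard for systems of two integer polynomials of degree at most $12$, even when convexity, Slater's condition and (H) are guaranteed.*

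**Proof. Step 1 (Convexity).** We first check that $A^0=E^0\cup\{xy^3u_1v^3\}$ is admissible. Each monomial in two variables lies between the corresponding pure powers. The other cases of (A2) follow from
$$(x^2y^6v^2)^2=x^4y^8\cdot y^4v^4,\qquad(x^2y^2u_1^2v^2)^2=x^4u_1^4\cdot y^4v^4,$$
$$(x^2y^2u_1^2v^2)^3=x^6y^6\cdot u_1^2v^4\cdot u_1^4v^2 .$$
The last identity handles the pairs $\{x,u_1\}$ and $\{y,v\}$. Condition (A1) follows from
$$(xy^3u_1v^3)^2=x^2y^2u_1^2v^2\cdot y^4v^4=x^2y^6v^2\cdot u_1^2v^4 .$$

Let $D^0$ denote the diagonal functions of $A^0$, and put $s=\max_i|u_i|$. Then
$$D^0_y\ge y^6s^2,\qquad D^0_{u_i}\ge\max(y^8,s^4)\ge y^4s^2 .$$
Hence $|y|^3s^3\le(D^0_yD^0_{u_i})^{1/2}$ and $y^4s^2\le(D^0_{u_i}D^0_{u_j})^{1/2}$. The proof of (7) therefore applies, with $D^0$, to every entry of $\nabla^2q$ except the term $12y^2h(u)$ in the $(y,y)$ entry. With (8), we get
$$\langle\nabla^2p_h\,\xi,\xi\rangle\ge\sum_kD^0_k\xi_k^2+12y^2h(u)\,\xi_y^2\ge0, \tag{19}$$
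where $k$ runs over all the variables.

**Step 2 (Condition (H)).** For a monomial, let $a$ be its degree in $(x,y)$ and $b$ its degree in $(u,v)$. All monomials of $p_h$ have $a+2b=12$. With one exception, erasing a variable leaves $a+2b\le10$. Then $a/11+b/5\le1$, and (17) applies.

The exception leaves $y^3u_1v^3$. This lies between $y^3u_1^4$ and $y^3v^4$, which are the $y$-derivatives of the monomials $y^4u_1^4$ and $y^4v^4$ of $p_h$, up to constants. Thus (H) holds.

**Step 3 ($h$ positive definite).** The diagonal functions of the full support satisfy
$$D_y\le D^0_y+Cy^2s^4,\qquad D_{u_i}\le D^0_{u_i}+Cy^4s^2\le(1+C)D^0_{u_i},$$
and the others are unchanged. Since $h(u)\ge cs^4$, inequality (19) gives (9). So $p_h$ is stably convex, and Theorem 4.1 gives a global error bound for (18).

**Step 4 ($h$ not positive definite).** Choose a zero $\bar u$ of $h$ with $\bar u_1=1$. Let $z_T$ be the point
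$$x=0,\qquad y=T^6,\qquad v=T^{13},\qquad u=T^{14}\bar u .$$
Let $e_x$ be the unit vector of the variable $x$. Substitution in the listed monomials gives
$$\nabla p_h(z_T)=-T^{71}e_x+O(T^{70}),\qquad p_h(z_T+e_x)=p_h(z_T)-T^{71}+O(T^{66}).$$
The only term of the gradient that could have larger order is $4y^3h(u)$, and it vanishes at $z_T$. By Lemma 2.3, the system (18) has no global error bound.

**Step 5 (Hardness).** Given positive integers $a_1,\dots,a_N$, use the standard encoding of the partition problem,
$$h(u)=\sum_{i\ge2}(u_i^2-u_1^2)^2+\Big(\sum_ia_iu_i\Big)^4 .$$
This form meets our assumptions. It is positive definite exactly when no choice of signs gives $\sum_i\pm a_i=0$. Since $\|\beta\|^2\le144$ on $E^0$, the polynomial $p_h$ can be written down in polynomial time. □

## 8 Global linear regularity and the SCHIP property

Closed convex sets $C_1,\dots,C_r$ with intersection $C$ have the *strong conical hull intersection property* (SCHIP) at $x_0\in C$ if $N(C,x_0)=\sum_jN(C_j,x_0)$. The next result requires no qualification of the inequalities describing the sets.

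**Theorem 8.1** *Suppose that each $C_j\subset X$ is defined by finitely many inequalities of Hoffman type and that $C\ne\emptyset$. Then the following assertions are equivalent:*

1. *SCHIP holds at some point of $C$.*
2. *SCHIP holds at every point of $C$.*
3. *There is $c>0$ such that $d(x,C)\le c\max_jd(x,C_j)$ for all $x\in X$.*

**Proof.** As in Section 4, we may assume that $X$ is Euclidean. The implication 3 ⟹ 2 is classical [6], and 2 ⟹ 1 is clear.

Assume SCHIP at $x_0$, and let $M$ be the affine hull of $C$. Each $u\in(M-M)^\perp$ is a sum of vectors $u_j\in N(C_j,x_0)$. Hence
$$\langle u,x-x_0\rangle\le\sum_j\|u_j\|\,d(x,C_j)\qquad\forall x\in X.$$
Using an orthonormal basis of $(M-M)^\perp$ and its negative, we obtain $d(x,M)\le c\max_jd(x,C_j)$. Now apply (12) to the union of the defining systems. Each set $S_i$ contains some $C_j$, so $d(x,S_i)\le\max_jd(x,C_j)$. Assertion 3 follows. □
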